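\documentclass{article}
\parskip \medskipamount
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{How many orders of expansion decide strong equilibrium\\ in linear control problems with higher-order moments?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To test whether a Nash equilibrium control for a problem with higher-order moments is a strong equilibrium strategy, [Wang, arXiv:2508.10181] expands the gain from a spike deviation to the third order and points out that more orders may be needed. We study how many. We consider linear dynamics with non-degenerate real-analytic data, the state-independent Nash equilibrium control, and constant deviations at almost every time.
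For a scalar control, deciding all time-independent preferences takes exactly five orders, and deciding all linear combinations of $n$ moments with time-dependent weights takes exactly $2\lfloor n/2\rfloor+2$ orders. Explicit examples attain both bounds, the first with a mean-variance-skewness-kurtosis objective.
For $d$ controls, the mean-variance problem with time-dependent risk aversion takes between $(d^2+3d+4)/2$ and $(d^2+5d+4)/2$ orders. For time-independent preferences, the number of orders is bounded in terms of $d$ alone, and it is at least $d(d+1)/2+2$ if an unhedgeable noise is allowed.
\end{abstract}

\section{Introduction}

Since \citet{Strotz}, a decision maker whose plans conflict over time has been modeled as a family of players, one for each date. In continuous time, the usual notion of equilibrium requires that a deviation on an interval of length $\eps$ gain at most $o(\eps)$. As \citet[Remark 3.5]{BKM} observed, the gain may then still be positive. \citet{HZ} introduced strong equilibria to exclude such gains for controlled Markov chains, and \citet{HJ} developed the notion for diffusions.

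The standard way to verify a strong equilibrium is to expand the gain in powers of $\eps$. \citet[Theorem 3.2]{HZ} showed in their model that, when the gain is a convergent power series, its first non-zero coefficient settles the matter. This criterion involves infinitely many coefficients. It does not say how many zero coefficients one must see before one may stop.

The question is raised concretely by \citet{W}, who studies the problem with higher-order moments of \citet{WLBYW} under constant deviations. For linear dynamics, the known closed-loop Nash equilibrium control (CNEC) is independent of the state. The only critical deviation freezes the control at its current value, and the resulting gain is $O(\eps^3)$. \citet[Theorem 4.4 and Section 5]{W} shows that a negative third coefficient makes the CNEC a closed-loop strong equilibrium strategy (CSES). The end of Section 4 there notes that three orders can be inconclusive and leaves the higher orders to the reader. A related sufficient condition for monotone mean-variance preferences with constant parameters is given by \citet[Proposition 5.5]{WCL}.

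In the present paper, we ask where this sequence of tests ends. The \emph{decision order} of a class of problems is the least $k$ such that the $k$-th order necessary condition for a CSES is also sufficient throughout the class. We work with linear dynamics, non-degenerate real-analytic data and the state-independent CNEC (Assumption \ref{ass}), and we allow $d\ge1$ controls. Our main results are the following values and bounds.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Controls & Preferences & Decision order $K$\\
\hline
$1$ & time-independent & $K=5$\\
$1$ & linear in $n$ moments, time-dependent weights & $K=2\lfloor n/2\rfloor+2$\\
$1$ & arbitrary & $K=\infty$\\
$d$ & mean-variance, time-dependent risk aversion & $\frac{d^2+3d+4}{2}\le K\le\frac{d^2+5d+4}{2}$\\
$d$ & time-independent & $\frac{d(d+1)}{2}+2\le K<\infty$\\
\hline
\end{tabular}
\end{center}
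The lower bound in the last row uses $d+1$ Brownian motions, and the other lower bounds use $d$.

Our contributions are of two kinds. \emph{For the upper bounds}, we show that freezing a scalar control moves the terminal mean and variance along a parabola, up to a remainder whose order is three, five or infinite. This gives the leading term of the gain in every case, and hence an explicit necessary and sufficient condition for a CSES. In particular, no odd order above five occurs at almost every time. \emph{For the lower bounds}, we construct problems in which all lower coefficients vanish and freezing is nevertheless strictly profitable. These problems are borderline by nature. The difficulty is that a CSES is defined by a condition at almost every time, so a cancellation at isolated times proves nothing, and the coefficients have to vanish identically. To our knowledge, neither kind of bound has appeared before.

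The reduction to the frozen deviation and the use of Gaussian laws come from \citet[Section 4 and Remark 5.1]{W}. The upper bounds for $d$ controls use two classical tools, Wronskians and the Ritt--Raudenbush basis theorem. The idea of ending an infinite list of Taylor conditions by a finite ideal basis is borrowed from the center-focus problem \citep{Bautin}.

Section \ref{sec:model} sets up the model, and Section \ref{sec:gain} computes the gain and defines the decision order. Section \ref{sec:scalar} characterizes the CSES for a scalar control, and Section \ref{sec:examples} shows that the resulting bounds are attained. Section \ref{sec:multi} treats several controls. Section \ref{sec:end} concludes.

\section{Model and problem formulation}\label{sec:model}

Let $W$ be an $\ell$-dimensional standard Brownian motion and let $1\le d\le\ell$. For an $\R^d$-valued control $\pi$ and an initial pair $(t,x)\in[0,T)\times\R$, the scalar state follows
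\[
dX_s=(A_sX_s+\langle B_s,\pi_s\rangle+C_s)\,ds+\langle D_s\pi_s+F_s,dW_s\rangle,\qquad X_t=x .
\]
The coefficients are deterministic, with $B_s\in\R^d$, $D_s\in\R^{\ell\times d}$ and $F_s\in\R^\ell$. For an integer $n\ge2$, the objective to be maximized is
\[
J(t,x,\pi)=\mathbb E[X_T]+\psi(t,z_2,\dots,z_n),\qquad z_j=\mathbb E\big[(X_T-\mathbb E[X_T])^j\big].
\]
The case $d=\ell=1$ is problem (1) of \citet{W}. All controls below are bounded deterministic functions of time. They are admissible feedback controls, and the difference between their objective values does not depend on $x$.

For such a control $u$ and $\zeta\in\R^d$, let $u^{t,\eps,\zeta}$ equal $\zeta$ on $[t,t+\eps)$ and $u$ elsewhere. Definitions 2.2 and 2.4 of \citet{W} then take the following form.

\begin{definition}
The control $u$ is a CNEC if, for a.e.\ $t\in[0,T)$ and every $\zeta\in\R^d$,
\[
\limsup_{\eps\downarrow0}\eps^{-1}\big(J(t,x,u^{t,\eps,\zeta})-J(t,x,u)\big)\le0 .
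\]
It is a CSES if, for a.e.\ $t\in[0,T)$ and every $\zeta\in\R^d$, there is $\eps_{t,\zeta}>0$ such that $J(t,x,u^{t,\eps,\zeta})\le J(t,x,u)$ for all $\eps\in(0,\eps_{t,\zeta})$.
\end{definition}

Under these controls $X_T$ is Gaussian. Hence $\psi$ matters only through the penalty on a Gaussian law of variance $v$,
\[
\varphi(t,v):=-\psi(t,v,0,3v^2,0,15v^3,\dots).
\]
A function on a closed set is called analytic if it is real-analytic on a neighborhood of that set.

\begin{assumption}\label{ass}
The coefficients $A,B,C,D,F$ are analytic on $[0,T]$, and $\varphi$ is analytic on $[0,T]\times[0,\infty)$. For every $t$, $B_t\ne0$ and $D_t$ has rank $d$. The control $u:[0,T]\to\R^d$ is analytic and satisfies
\begin{equation}\label{eq:cnec}
\varphi_v(t,V_t)>0,\qquad B_t=2\varphi_v(t,V_t)D_t^{\top}\beta_t,\qquad t\in[0,T],
\end{equation}
where $\beta_t:=e^{\int_t^TA_s\,ds}(D_tu_t+F_t)$ and $V_t:=\int_t^T|\beta_s|^2ds$.
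\end{assumption}

For $d=\ell=1$, \eqref{eq:cnec} is the system that defines the CNEC of \citet{WLBYW}; see \citet[Example 3.3]{W}. We call a collection $(T,A,B,C,D,F,\psi,u)$ satisfying Assumption \ref{ass} an \emph{instance}. Two classes of instances with $d$ controls and arbitrary $\ell\ge d$ will be considered.
\begin{itemize}
\item $\mathcal I_d$ consists of those in which $\psi$ does not depend on $t$. The integer $n$ is arbitrary.
\item $\mathcal L_{d,n}$ consists of those with $\psi=\sum_{j=2}^n(-1)^{j+1}\kappa_j(t)z_j$ for analytic weights $\kappa_j\ge0$. Here $\varphi(t,\cdot)$ is a polynomial of degree at most $\lfloor n/2\rfloor$.
\end{itemize}

To end this section, we fix some notation. A prime denotes the derivative of a function of one variable, and
\[
\rho_t:=e^{\int_t^TA_s\,ds}B_t,\qquad S_t:=e^{2\int_t^TA_s\,ds}D_t^\top D_t,\qquad w_t:=\frac1{\varphi_v(t,V_t)} .
\]
We write $S[a]:=\langle Sa,a\rangle$. By \eqref{eq:cnec}, $\beta_t\neq0$, so $V_t'<0$ for every $t$.

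\section{Spike deviations revisited}\label{sec:gain}

Define
\begin{align*}
M(t,\tau)&:=\int_t^\tau\langle\rho_s,u_t-u_s\rangle\,ds,\\
\Delta(t,\tau)&:=\int_t^\tau\big(w_s\langle\rho_s,u_t-u_s\rangle+S_s[u_t-u_s]\big)\,ds,\\
G(t,\tau)&:=M(t,\tau)-\varphi\big(t,V_t+\Delta(t,\tau)\big)+\varphi(t,V_t).
\end{align*}
As the next proof shows, these are the changes in the mean, the variance and the objective when the control is frozen at $u_t$ on $[t,\tau)$.

\begin{lemma}\label{lem:freeze}
In every instance, $u$ is a CNEC. It is a CSES if and only if, for a.e.\ $t$, $G(t,t+\eps)\le0$ for all sufficiently small $\eps>0$.
\end{lemma}

\begin{proof}
Under a deterministic control $\pi$, the mean of $X_T$ is $\int_t^T\langle\rho_s,\pi_s\rangle ds$ plus a term independent of $\pi$. By \eqref{eq:cnec}, its variance is
\[
\int_t^T\big|\beta_s+e^{\int_s^TA_r\,dr}D_s(\pi_s-u_s)\big|^2ds
=V_t+\int_t^T\big(w_s\langle\rho_s,\pi_s-u_s\rangle+S_s[\pi_s-u_s]\big)ds .
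\]
Therefore,
\[
J(t,x,u^{t,\eps,\zeta})-J(t,x,u)=-\frac{S_t[\zeta-u_t]}{w_t}\,\eps+o(\eps).
\]
This is negative for small $\eps$ if $\zeta\ne u_t$. If $\zeta=u_t$, the left-hand side equals $G(t,t+\eps)$.
\end{proof}

It is convenient to measure the gain in units of variance. Let $g(t,\cdot)$ be the local inverse at $0$ of $\delta\mapsto\varphi(t,V_t+\delta)-\varphi(t,V_t)$. Thus $g(t,y)$ is the extra variance that exactly offsets an extra mean $y$. It is jointly analytic near $y=0$. With $g_j(t):=\partial_y^jg(t,0)$, we have
\begin{equation}\label{eq:g123}
g_1=w,\qquad g_2=-w^3\varphi_{vv},\qquad g_3=3w^5\varphi_{vv}^2-w^4\varphi_{vvv},
\end{equation}
where the derivatives of $\varphi$ are taken at $(t,V_t)$.

If $\varphi$ does not depend on $t$, then $\varphi'>0$ on the range of $V$, so $\varphi$ has an analytic inverse $\chi$ there. In this case $g(t,y)=\chi(\varphi(V_t)+y)-V_t$ and $g_j(t)=\chi^{(j)}(\varphi(V_t))$, which gives
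\begin{equation}\label{eq:rec}
g_j'=\frac{V'}{w}\,g_{j+1},\qquad j\ge1 .
\end{equation}

\begin{lemma}\label{lem:H}
Let $H(t,\tau):=g(t,M(t,\tau))-\Delta(t,\tau)$ for $\tau$ near $t$. Then $H(t,t)=0$ and
\begin{align}
G(t,t+\eps)&=\big(w_t^{-1}+O(\eps^2)\big)H(t,t+\eps),\label{eq:GH}\\
\partial_\tau H(t,\tau)&=\big(\partial_yg(t,M(t,\tau))-w_\tau\big)\langle\rho_\tau,u_t-u_\tau\rangle-S_\tau[u_t-u_\tau].\label{eq:dH}
\end{align}
In particular, $G(t,t+\eps)=O(\eps^3)$.
\end{lemma}

\begin{proof}
By the definition of $g$, we have $G=\varphi(t,V_t+g(t,M))-\varphi(t,V_t+\Delta)$. Both $g(t,M)$ and $\Delta$ are $O(\eps^2)$, so the mean value theorem gives \eqref{eq:GH}. Differentiation gives \eqref{eq:dH}, whose right-hand side is $O(|\tau-t|^2)$ because $\partial_yg(t,0)=w_t$.
\end{proof}

Since $G$ is analytic near the diagonal, we may write $G(t,t+\eps)=\sum_{k\ge3}G_k(t)\eps^k$ for small $\eps$, with each $G_k$ analytic on $[0,T]$.

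\begin{definition}
The \emph{order} of an instance is $\nu:=\min\{k:G_k\not\equiv0\}$, with $\min\emptyset=\infty$. An instance \emph{passes the $k$-th order test} if, for a.e.\ $t$, $\sum_{j\le k}G_j(t)\eps^j\le0$ for all sufficiently small $\eps>0$. The \emph{decision order} $K(\mathcal C)$ of a class $\mathcal C$ is the least $k\ge0$ such that, within $\mathcal C$, passing the $k$-th order test is equivalent to $u$ being a CSES. If there is no such $k$, then $K(\mathcal C)=\infty$.
\end{definition}

\begin{lemma}\label{lem:order}
If $\nu=\infty$, then $u$ is a CSES. If $\nu<\infty$, then $u$ is a CSES if and only if $G_\nu\le0$ on $[0,T]$. Moreover, $K(\mathcal C)$ is the supremum of $\nu$ over the instances in $\mathcal C$ for which $u$ is not a CSES, with $\sup\emptyset=0$.
\end{lemma}

\begin{proof}
If $\nu=\infty$, then $G$ vanishes near the diagonal. Otherwise $G_\nu$ has finitely many zeros. At every other $t$, the gain and its Taylor polynomials of degree at least $\nu$ have the sign of $G_\nu(t)$ for small $\eps>0$. The first two claims now follow from Lemma \ref{lem:freeze}. We also see that an instance passes the $k$-th order test exactly when $\nu>k$ or $u$ is a CSES. This proves the last claim.
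\end{proof}

\begin{remark}\label{rem:scale}
For $r>0$, replace $(A,B,C)_t$ by $r(A,B,C)_{rt}$, $(D,F)_t$ by $\sqrt r(D,F)_{rt}$, $\psi(t,\cdot)$ by $\psi(rt,\cdot)$ and $u_t$ by $u_{rt}$. The result is an instance with horizon $T/r$ and gain $G(rt,r\tau)$. An example on a short horizon therefore yields one on any horizon.
\end{remark}

\section{Characterization of CSES for a scalar control}\label{sec:scalar}

In this section $d=1$. Define the analytic functions
\[
b:=\frac S\rho,\qquad \alpha:=w'-bu',\qquad c:=\frac{b'}\rho,\qquad \mu:=-\frac12\rho u' .
\]
Then $M(t,t+\eps)=\mu_t\eps^2+O(\eps^3)$. The following identity does not involve the higher derivatives of $\varphi$, and it is the reason why the tests terminate.

\begin{lemma}\label{lem:parabola}
We have
\begin{equation}\label{eq:parabola}
\Delta(t,\tau)=w_tM(t,\tau)+\tfrac12c_tM(t,\tau)^2+R(t,\tau),
\end{equation}
where the remainder has the following properties.
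\begin{enumerate}
\item[(i)] $R(t,t+\eps)=\frac23\alpha_t\mu_t\eps^3+O(\eps^4)$.
\item[(ii)] If $\alpha\equiv0$, then $R(t,t+\eps)=\frac4{15}c_t'\mu_t^2\eps^5+O(\eps^6)$.
\item[(iii)] If $\alpha\equiv0$ and $c'\equiv0$, then $R\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t$. Since $\partial_\tau M=\rho_\tau(u_t-u_\tau)$, we have $\partial_\tau\Delta=Q\,\partial_\tau M$, where $Q:=w_\tau+b_\tau(u_t-u_\tau)$. Furthermore,
\[
\partial_\tau Q=w_\tau'-b_\tau u_\tau'+b_\tau'(u_t-u_\tau)=\alpha_\tau+c_\tau\,\partial_\tau M .
\]
Hence $Q=w_t+c_tM+q$, where
\[
q(t,\tau):=\int_t^\tau\big(\alpha_s+(c_s-c_t)\,\partial_sM(t,s)\big)ds .
\]
Multiplying by $\partial_\tau M$ and integrating gives \eqref{eq:parabola} with $R(t,\tau)=\int_t^\tau q(t,s)\,\partial_sM(t,s)\,ds$.

Now $\partial_sM(t,s)=2\mu_t(s-t)+O(|s-t|^2)$ and $q(t,s)=\alpha_t(s-t)+O(|s-t|^2)$, which proves (i). If $\alpha\equiv0$, then $q(t,s)=\frac23c_t'\mu_t(s-t)^3+O(|s-t|^4)$, which proves (ii). In case (iii), $q\equiv0$.
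\end{proof}

If $u$ is constant, then $G\equiv0$, so $\nu=\infty$. All other instances are covered by the next theorem.

\begin{theorem}\label{thm:table}
Consider an instance with $d=1$ and non-constant $u$. The first function in the list
\[
\alpha,\quad g_2-c,\quad c',\quad g_3,\quad g_4,\quad g_5,\quad\dots
\]
that is not identically zero determines $\nu$ and $G_\nu$ as follows:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|cccc}
\text{first such function}&\alpha&g_2-c&c'&g_j\ (j\ge3)\\ \hline
\nu&3&4&5&2j\\
wG_\nu&-\frac23\alpha\mu&\frac12(g_2-c)\mu^2&-\frac4{15}c'\mu^2&\frac1{j!}g_j\mu^j
\end{array}
\]
The control $u$ is a CSES if and only if the corresponding entry in the last row is non-positive on $[0,T]$. If the whole list vanishes, then $\nu=\infty$ and $u$ is a CSES.
\end{theorem}

\begin{proof}
By \eqref{eq:parabola} and $g_1=w$, for $\tau$ near $t$,
\[
H(t,\tau)=\tfrac12\big(g_2(t)-c_t\big)M^2+\sum_{j\ge3}\frac{g_j(t)}{j!}M^j-R .
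\]
We have $M^j=\mu_t^j\eps^{2j}+O(\eps^{2j+1})$ with $\eps=\tau-t$. By Lemma \ref{lem:parabola}(i), the cubic coefficient of $H$ is $-\frac23\alpha\mu$. If $\alpha\equiv0$, then $R=O(\eps^5)$, and the quartic coefficient is $\frac12(g_2-c)\mu^2$. If also $g_2\equiv c$, the quintic coefficient comes from $R$ alone. If also $c'\equiv0$, then $R\equiv0$ and only the sum remains.

Since $\mu\not\equiv0$ and all functions are analytic, the relevant entry of the table is not identically zero. Now apply \eqref{eq:GH} and Lemma \ref{lem:order}.
\end{proof}

The first column recovers the third-order condition of \citet[Section 5]{W}. The inconclusive case singled out there is $u_t'=0$. For a non-constant analytic control this happens at finitely many times and does no harm. Higher orders matter only when $\alpha\equiv0$.

\begin{theorem}\label{thm:upper}
Consider an instance with $d=1$ and non-constant $u$.
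\begin{enumerate}
\item[(i)] If every $\varphi(t,\cdot)$ is a polynomial of degree at most $m$, then $\nu\le2m+2$ or $\nu=\infty$.
\item[(ii)] If $\varphi$ does not depend on $t$, then $\nu\le5$ or $\nu=\infty$. The latter is possible only if $\varphi(v)=a+\gamma\sqrt{v+v_0}$ for some $a\in\R$ and $\gamma,v_0>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:cnec}, $m\ge1$. Suppose that $\nu>2m+2$. Then $\alpha\equiv0$ and $g_2\equiv c$ by Theorem \ref{thm:table}. If $m\ge2$, the same theorem gives $g_3\equiv\dots\equiv g_{m+1}\equiv0$. In either case,
\[
g(t,y)=w_ty+\tfrac12c_ty^2+O(y^{m+2}).
\]
The local inverse of $y\mapsto w_ty+\frac12c_ty^2$ has derivative $(w_t^2+2c_t\delta)^{-1/2}$ at $\delta$. Hence, with $(-1)!!=1$,
\[
\varphi(t,V_t+\delta)-\varphi(t,V_t)=\sum_{j=1}^{m+1}\frac{(2j-3)!!\,(-c_t)^{j-1}}{j!\,w_t^{2j-1}}\,\delta^j+O(\delta^{m+2}).
\]
The left-hand side has degree at most $m$. The coefficient of $\delta^{m+1}$ therefore forces $c_t=0$, and then $\varphi(t,\cdot)$ is affine. This holds for every $t$, so the whole list in Theorem \ref{thm:table} vanishes.

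(ii) Suppose that $\nu>5$. Then $\alpha\equiv0$, and $g_2\equiv c$ is constant. Since $V'<0$, \eqref{eq:rec} gives $g_j\equiv0$ for all $j\ge3$. Thus $\nu=\infty$.

If $c=0$, then \eqref{eq:rec} gives $w'\equiv0$, and $\alpha\equiv0$ gives $u'\equiv0$, which is excluded. So $c\ne0$. Fix $t$. From $g(t,y)=w_ty+\frac12cy^2$ we obtain
\[
\big(w_t+c(\varphi(v)-\varphi(V_t))\big)^2=w_t^2+2c(v-V_t)
\]
for $v$ near $V_t$, and hence for all $v\ge0$. The square of an analytic function is non-negative and has no simple zero. The right-hand side is therefore $2c(v+v_0)$ with $c,v_0>0$. Taking the positive square root gives the claim with $\gamma=\sqrt{2/c}$.
\end{proof}

When $\ell=1$, \eqref{eq:cnec} gives $V'=-\beta^2=-w^2\rho/(4b)$. If moreover $\varphi$ does not depend on $t$, then \eqref{eq:rec} with $j=1$ yields
\begin{equation}\label{eq:g2c}
g_2=-\frac{4bw'}{w\rho},\qquad g_2-c=-\frac{(w^4b)'}{w^4\rho}.
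\end{equation}
For constant $F/D$, \citet[Section 5]{W} proves that the strict form of \eqref{eq:wang} below is sufficient for a CSES. For convex time-independent penalties, the non-strict form is exact.

\begin{theorem}\label{thm:three}
Consider an instance with $d=\ell=1$ in which $F/D$ is constant and $\varphi$ is convex and independent of $t$. Then $u$ is a CSES if and only if
\begin{equation}\label{eq:wang}
\Big|\partial_t\ln\frac{\beta_tD_t}{B_t}\Big|\le\Big|A_t-\partial_t\ln\frac{D_t^2}{|B_t|}\Big|,\qquad t\in[0,T].
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:cnec}, $u=w/(2b)-F/D$. Hence $\alpha=(wb)'/(2b)$ and
\[
G_3=\frac{\rho u'\alpha}{3w}=\frac{\rho w}{12b}\Big(\Big(\frac{w'}w\Big)^2-\Big(\frac{b'}b\Big)^2\Big).
\]
Here $\rho/b>0$, $w=2\beta D/B$ and $b_t=e^{\int_t^TA_s\,ds}D_t^2/B_t$. So \eqref{eq:wang} says that $G_3\le0$.

By Lemma \ref{lem:order}, it remains to show that $u$ is a CSES when $u$ is non-constant and $\alpha\equiv0$. Then $w'=bu'\not\equiv0$ and $b'/b=-w'/w$. By \eqref{eq:g2c}, $g_2\not\equiv0$ and $c=g_2/4$. Thus $\nu=4$, and $wG_4=\frac38g_2\mu^2\le0$ by \eqref{eq:g123} and convexity.
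\end{proof}

\section{Examples attaining the bounds}\label{sec:examples}

In this section $d=\ell=1$, as in \citet{W}.

\begin{example}[order five]\label{ex:five}
Let $\varphi$ be independent of $t$ with $\varphi'>0$. Suppose that $V'=-1/(4\varphi'(V)^2)$ with $V_T=0$ has a solution on $[0,T]$, and put $\beta:=1/(2\varphi'(V))$. Then $\beta'=2\varphi''(V)\beta^4$. Choose
\begin{equation}\label{eq:market}
A=C=0,\qquad B=D=\beta^{-4},\qquad F=\tfrac35\beta,\qquad u=\tfrac25\beta^5 .
\end{equation}
Then $Du+F=\beta$ and \eqref{eq:cnec} holds. Moreover, $w=2\beta$, $\rho=b=\beta^{-4}$ and $\mu=-\beta'$. It follows that $\alpha=2\beta'-2\beta'=0$. Since $w^4b$ is constant, \eqref{eq:g2c} gives $g_2\equiv c$, and \eqref{eq:rec} gives $c'=-wg_3/4$. If $\beta$ is non-constant, Theorem \ref{thm:table} yields
\[
G(t,t+\eps)=\tfrac1{15}\,g_3(t)(\beta_t')^2\eps^5+O(\eps^6).
\]

Take the mean-variance-skewness-kurtosis objective $\psi=-\frac\gamma2z_2+\kappa_3z_3-\frac\kappa{24}z_4$ with constants $\gamma,\kappa>0$ and $\kappa_3\ge0$. Then $\varphi(v)=\frac\gamma2v+\frac\kappa8v^2$, and
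\[
\beta_t=\Big(\gamma^3+\frac32\kappa(T-t)\Big)^{-1/3},\qquad \beta'=\frac\kappa2\beta^4,\qquad g_3=6\kappa^2\beta^5 .
\]
Consequently, at every $t\in[0,T)$,
\[
J(t,x,u^{t,\eps,u_t})-J(t,x,u)=\frac{\kappa^4\beta_t^{13}}{10}\,\eps^5+O(\eps^6).
\]
The instance passes the fourth-order test, but $u$ is not a CSES. In particular, the third-order test is no longer exact for convex penalties once $F/D$ may vary.

Take instead $\varphi(v)=\gamma\sqrt{v+v_0}$ with $\gamma,v_0>0$. Then the equation for $V$ is linear and $\chi$ is quadratic, so $g_j\equiv0$ for $j\ge3$. The choice \eqref{eq:market} now gives a non-constant control with $\nu=\infty$. Thus the exception in Theorem \ref{thm:upper}(ii) does occur.
\end{example}

\begin{example}[order $2m+2$]\label{ex:even}
Fix an integer $m\ge1$ and $\lambda\in\{1,-1\}$, and write $\xi_t:=e^{t-T}$. Choose
\[
A=B=D=1,\qquad C=0,\qquad F=\tfrac12(1-\lambda)\xi,\qquad u=\tfrac12\lambda\xi^2 .
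\]
Then $\beta=w/2$ with $w:=1-\lambda+\lambda\xi>0$, and $V_t=\frac14\int_t^Tw_s^2ds$. Define
\[
a_j(t):=\frac{(2j-3)!!}{j!\,w_t^{2j-1}},\qquad
\varphi(t,v):=\sum_{j=1}^ma_j(t)\big((v-V_t)^j-(-V_t)^j\big)=:\sum_{j=1}^mk_j(t)v^j .
\]
This penalty comes from $\psi=-\sum_{j=1}^mk_j(t)z_{2j}/(2j-1)!!$. Each $k_j$ is a continuous function of $T-t$ alone, and $k_j(T)=a_j(T)>0$. So these weights are positive if $T$ is small. Since $\varphi_v(t,V_t)=1/w_t$, \eqref{eq:cnec} holds.

Here $\rho=b=1/\xi$, $\alpha\equiv0$, $c\equiv-1$ and $\mu=-\lambda\xi/2$. Lemma \ref{lem:parabola}(iii) gives $\Delta=w_tM-\frac12M^2$. Hence, for small $\eps$,
\[
M=w_t-\sqrt{w_t^2-2\Delta}=\sum_{j\ge1}a_j(t)\Delta^j .
\]
The penalty removes the first $m$ terms of this series. As $\Delta=w_t\mu_t\eps^2+O(\eps^3)$, we obtain
\[
G(t,t+\eps)=\sum_{j>m}a_j(t)\Delta^j=\frac{(2m-1)!!}{(m+1)!\,w_t^{m}}\Big(-\frac{\lambda\xi_t}2\Big)^{m+1}\eps^{2m+2}+O(\eps^{2m+3}).
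\]
Thus $\nu=2m+2$. For $\lambda=-1$, $u$ is not a CSES. For $\lambda=1$, the dynamics are those of a Black--Scholes market with constant coefficients, and $u$ is a CSES exactly when $m$ is even.
\end{example}

\begin{theorem}\label{thm:exact}
Under Assumption \ref{ass},
\[
K(\mathcal I_1)=5\qquad\text{and}\qquad K(\mathcal L_{1,n})=2\lfloor n/2\rfloor+2\quad\text{for every }n\ge2 .
\]
The finite orders of instances with $d=1$ are exactly $3$, $5$ and the even integers from $4$ on. The class of all instances with $d=1$ and $n=2$ has infinite decision order. These statements remain true under the restriction $\ell=1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:order}, the upper bounds follow from Theorem \ref{thm:upper}. The lower bounds follow from Example \ref{ex:five} and from Example \ref{ex:even} with $\lambda=-1$ and $m=\lfloor n/2\rfloor$.

Theorem \ref{thm:table} excludes all orders that are not listed, and the two examples realize all listed orders except $3$. For order $3$, keep the mean-variance-skewness-kurtosis objective and its $\beta$ from Example \ref{ex:five}, and take $A=C=F=0$, $B=D=1$ and $u=\beta$. Then $\alpha=\beta'\ne0$.

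Finally, every penalty in Example \ref{ex:even} also comes from $\psi(t,z_2):=-\varphi(t,z_2)$ with $n=2$, and $m$ is arbitrary.
\end{proof}

\begin{remark}
For merely smooth data, even the full Taylor series need not decide. In Example \ref{ex:even}, take a smooth $\varphi$ that equals
$w_t-\sqrt{w_t^2-2(v-V_t)}-\exp(-(v-V_t)^{-2})$ near $v=V_t$. Then $G=\exp(-\Delta^{-2})>0$ for small $\eps>0$, although every $G_k$ vanishes.
\end{remark}

\section{Several controls}\label{sec:multi}

Let $p:=(d+1)(d+2)/2$, the number of monomials of degree at most two in $d$ variables. We use two classical results.
\begin{itemize}
\item The Wronskian of linearly independent analytic functions on an interval is not identically zero; see \citet{BD}. Thus, if $\mathcal E$ is an $r$-dimensional space of such functions, then for all $t$ outside a discrete set, the only $f\in\mathcal E$ with $f(\tau)=O(|\tau-t|^r)$ is $f=0$.
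\item (Ritt--Raudenbush; see \citealp[Chapter I]{Ritt}.) Let $\Sigma$ be a set of ordinary differential polynomials over $\mathbb Q$ in finitely many indeterminates. There is a finite $\Sigma_0\subseteq\Sigma$ such that every element of $\Sigma$ has a power in the ideal generated by the elements of $\Sigma_0$ and their derivatives.
\end{itemize}

\begin{theorem}\label{thm:multiupper}
Under Assumption \ref{ass}, for all $d\ge1$ and $n\ge2$,
\[
K(\mathcal L_{d,n})\le\binom{p+m}{m}+d\quad\text{with }m=\lfloor n/2\rfloor,\qquad\text{and}\qquad K(\mathcal I_d)<\infty .
\]
\end{theorem}

\begin{proof}
Fix an instance in $\mathcal L_{d,n}$. The integrand of $\Delta$ is a polynomial of degree at most two in $u_t$, whose $p$ coefficients depend only on $s$. Thus all the functions $\Delta(t,\cdot)$ lie in the span of $1$ and $p$ fixed analytic functions. Likewise, all $M(t,\cdot)$ lie in the span of $1$ and $d+1$ fixed analytic functions. Since $\varphi(t,\cdot)$ has degree at most $m$, all $G(t,\cdot)$ lie in one space of analytic functions, of dimension $r\le\binom{p+m}m+d+1$.

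If $\nu\ge r$, the Wronskian criterion gives $G(t,\cdot)\equiv0$ for all but finitely many $t$, so $\nu=\infty$. A finite order is therefore at most $r-1$, and Lemma \ref{lem:order} gives the first bound.

Now consider $\mathcal I_d$. By the definition of $G$, each $G_k(t)$ is a polynomial with rational coefficients in the entries of $(u,\rho,S,w)$, their derivatives at $t$, and the numbers $\varphi^{(j)}(V_t)$ for $j\ge1$. This polynomial depends only on $k$ and $d$. Moreover,
\[
\varphi^{(j)}(V_t)=\Big(\frac1{V_t'}\frac{d}{dt}\Big)^{j-1}\frac1{w_t}.
\]
Hence $G_k=P_k(u,\rho,S,w,1/w,1/V')$ for a differential polynomial $P_k$ over $\mathbb Q$ that depends only on $k$ and $d$. Here $1/w$ and $1/V'$ are substituted for two separate indeterminates.

By the Ritt--Raudenbush theorem, there is $k_d$ such that every $P_k$ has a power in the differential ideal generated by $P_3,\dots,P_{k_d}$. If $G_3,\dots,G_{k_d}$ vanish identically, so do their derivatives, and hence so does every $G_k$. Thus $K(\mathcal I_d)\le k_d$.
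\end{proof}

For the lower bounds, we use the entries of $S$ and $\rho$ to cancel the low-order coefficients in \eqref{eq:dH} at all times. The constraint is that $S$ must stay positive definite. The first lemma builds an instance from the reduced data. The second provides a curve for which the cancellation can be carried out near $S=I$.

\begin{lemma}\label{lem:realize}
Let $u,\rho,S,w$ and a scalar function $f$ be analytic on $[0,T]$, with $\rho_t\ne0$, $S_t$ symmetric positive definite and $w_t>0$. Put
\[
V_t:=\int_t^T\Big(\frac14w_s^2\,S_s^{-1}[\rho_s]+f_s^2\Big)ds .
\]
Suppose that $\psi$ has an analytic penalty $\varphi$ with $\varphi_v(t,V_t)=1/w_t$. Then these data arise from an instance with objective $\psi$ and $\ell=d+1$. If $f\equiv0$, one may take $\ell=d$.
\end{lemma}

\begin{proof}
Take $A=C=0$, $B=\rho$ and
\[
D=\begin{pmatrix}S^{1/2}\\0\end{pmatrix},\qquad
\beta=\begin{pmatrix}\frac12wS^{-1/2}\rho\\ f\end{pmatrix},\qquad F=\beta-Du .
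\]
These functions are analytic, and $D^\top D=S$, $|\beta|^2=-V'$ and $2D^\top\beta=wB$. If $f\equiv0$, delete the last row.
\end{proof}

Let $\mathcal Q$ be the space of polynomials $q(y)=\langle r,y\rangle-S[y]$ on $\R^d$, where $r\in\R^d$ and $S$ is symmetric. Its dimension is $N:=p-1$. The homogeneous quadratic polynomials form a subspace of dimension $h:=d(d+1)/2$. Put $q_0(y):=y_1-|y|^2$, and let $e_1$ be the first coordinate vector.

\begin{lemma}\label{lem:curve}
For $d\ge2$, there is an analytic curve $Y:\R\to\R^d$ with $Y_1=|Y|^2>0$ and the following properties as $t\to0$.
\begin{enumerate}
\item[(i)] If $q\in\mathcal Q$ and $q(Y(t))=O(t^{N-1})$, then $q$ is a multiple of $q_0$.
\item[(ii)] If $S$ is symmetric and $S[Y(t)]=O(t^h)$, then $S=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z(t):=(t^{4^i})_{i=0}^{d-2}\in\R^{d-1}$ and $Y:=(1,z)/(1+|z|^2)$. Then $Y_1=|Y|^2>0$. For $q\in\mathcal Q$,
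\[
(1+|z|^2)^2q(Y)=(1+|z|^2)\langle r,(1,z)\rangle-S[(1,z)] .
\]
The right-hand side is a polynomial of degree at most three in $z$. By uniqueness of base-four expansions, the substitution $z=z(t)$ sends its distinct monomials to distinct powers of $t$. So if $q(Y(t))\equiv0$, this polynomial is zero. Its cubic part gives $r_2=\dots=r_d=0$, and the rest gives $S=r_1I$. That is, $q=r_1q_0$.

The functions $q\circ Y$ therefore form a space of dimension $N-1$. As $q_0$ is not homogeneous, the functions $S[Y]$ form a space of dimension $h$. Choose a time at which the Wronskians of both spaces are non-zero, and translate it to $0$.
\end{proof}

\begin{theorem}\label{thm:multilower}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] There is a mean-variance instance in $\mathcal L_{d,2}$ with $\ell=d$, $\nu=p+1$ and $G_\nu>0$ on $[0,T]$.
\item[(ii)] Fix a time-independent $\psi$ whose penalty is analytic on $[0,\infty)$ with $\varphi'(0)>0$ and $\varphi''(0)\ne0$. There is an instance with objective $\psi$, $\ell=d+1$, $\nu=h+2$ and $G_\nu>0$ on $[0,T]$.
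\end{enumerate}
Consequently, for every $d\ge1$,
\[
\frac{d^2+3d+4}2\le K(\mathcal L_{d,2})\le\frac{d^2+5d+4}2,\qquad
\frac{d(d+1)}2+2\le K(\mathcal I_d)<\infty .
\]
\end{theorem}

\begin{proof}
We construct the data near time $0$, which plays the role of the terminal time. At the end we restrict them to a short interval $[-T,0]$ and translate it to $[0,T]$. Let $Y$ be given by Lemma \ref{lem:curve}.

(i) Put $\sigma:=(-1)^{N+1}$ and $\bar Y(t):=(1-\sigma t^{N-1})Y(t)$. Since $Y_1=|Y|^2$,
\begin{equation}\label{eq:q0}
q_0(\bar Y(t))=\sigma t^{N-1}(1-\sigma t^{N-1})Y_1(t)=\sigma Y_1(0)t^{N-1}+O(t^N).
\end{equation}
Suppose that $q\in\mathcal Q$ and $q(\bar Y(t))=O(t^N)$. Then $q(Y(t))=O(t^{N-1})$, so $q$ is a multiple of $q_0$, and \eqref{eq:q0} forces $q=0$.

Set $w_t:=1+t$, $u_t:=t\bar Y(t)$ and $\varphi(t,v):=v/w_t$. Let $L_\tau$ be the linear map that sends a pair $(r,S)$ to the Taylor coefficients of orders $2,\dots,N+1$ at $t=\tau$ of
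\[
t\longmapsto(t-\tau)\langle r,u_t-u_\tau\rangle-S[u_t-u_\tau].
\]
The coefficients of orders $0$ and $1$ always vanish. For $\tau=0$ this function is $t^2q(\bar Y(t))$, so $L_0$ is injective by the previous paragraph. Its domain and target both have dimension $N$. Hence $L_\tau$ is invertible for $\tau$ near $0$, and its inverse is analytic in $\tau$. Define
\[
(\rho_\tau,S_\tau):=L_\tau^{-1}\big(0,\dots,0,\sigma Y_1(0)\big).
\]
By \eqref{eq:q0}, $(\rho_0,S_0)=(e_1,I)$. Thus $\rho_\tau\ne0$, $S_\tau$ is positive definite and $w_\tau>0$ for $\tau$ near $0$. Lemma \ref{lem:realize} with $f=0$ gives an instance with $\psi=-z_2/w_t$.

In this instance $g(t,y)=w_ty$ and $w_t-w_\tau=t-\tau$. So \eqref{eq:dH} reads
\[
\partial_\tau H(t,\tau)=Y_1(0)(\tau-t)^{N+1}+O(|\tau-t|^{N+2}),
\]
uniformly for $(t,\tau)$ near $(0,0)$. Integrating in $\tau$ and using \eqref{eq:GH} gives $\nu=N+2=p+1$ and $G_\nu=Y_1(0)/(\nu w)>0$.

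(ii) Now $w$ and $g$ are tied to $V$, so we first choose $V$. Let $\chi$ be the local inverse of $\varphi$ at $0$, and put $w_0:=1/\varphi'(0)$. Then $\chi'(\varphi(0))=w_0$ and $\chi''(\varphi(0))\ne0$. So $\chi'$ has an analytic local inverse $\omega$ with $\omega(w_0)=\varphi(0)$ and $\omega'(w_0)\ne0$.

For a constant $\theta\ne0$, set $u_t:=\theta tY(t)$ and $\rho:\equiv e_1$. This determines $M$. Define
\[
V_t:=\chi\big(\omega(w_0+\theta t)-M(t,0)\big),\qquad w_t:=\frac1{\varphi'(V_t)} .
\]
Since $M(t,0)=O(t^2)$, we have $V_0=0$ and $V_0'=\theta w_0\omega'(w_0)$. Fix $\theta$ so that $-V_0'>w_0^2/4$.

With $g(t,y)=\chi(\varphi(V_t)+y)-V_t$, the first term on the right of \eqref{eq:dH} is
\[
\Gamma(t,\tau):=\Big(\chi'\big(\varphi(V_t)+M(t,\tau)\big)-w_\tau\Big)\langle e_1,u_t-u_\tau\rangle .
\]
It is analytic, is $O(|t-\tau|^2)$, and does not involve $S$. By the choice of $V$, we have $\chi'(\varphi(V_t)+M(t,0))=w_0+\theta t$. Therefore,
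\begin{equation}\label{eq:Gamma}
\Gamma(t,0)=\theta^2t^2Y_1(t)=|u_t-u_0|^2 .
\end{equation}

Consider the linear map that sends a symmetric $S$ to the Taylor coefficients of orders $2,\dots,h+1$ of $t\mapsto S[u_t-u_\tau]$ at $t=\tau$. By Lemma \ref{lem:curve}(ii), it is invertible at $\tau=0$, and hence for $\tau$ near $0$. For each $\eta\in\R$ there is thus a unique symmetric $S_\tau$, analytic in $(\tau,\eta)$, such that
\begin{equation}\label{eq:match}
\Gamma(t,\tau)-S_\tau[u_t-u_\tau]=\eta(\tau-t)^{h+1}+O(|\tau-t|^{h+2}).
\end{equation}
By \eqref{eq:Gamma}, $S_\tau=I$ at $(\tau,\eta)=(0,0)$. Fix a small $\eta>0$. For $\tau$ near $0$, $S_\tau$ is then positive definite and
\[
-V_\tau'-\tfrac14w_\tau^2\,S_\tau^{-1}[e_1]>0 .
\]
Let $f_\tau$ be the square root of this quantity, and apply Lemma \ref{lem:realize}. In the resulting instance, the left-hand side of \eqref{eq:match} is $\partial_\tau H$. Hence $\nu=h+2$ and $G_\nu=\eta/(\nu w)>0$.

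In both constructions $u$ is not a CSES, so Lemma \ref{lem:order} gives the lower bounds for $d\ge2$. For $d=1$ they follow from Theorem \ref{thm:exact}. The upper bounds follow from Theorem \ref{thm:multiupper}, since $p+1+d=(d^2+5d+4)/2$.
\end{proof}

\begin{remark}
Part (ii) applies to every mean-variance-skewness-kurtosis objective with constant weights $\gamma,\kappa>0$. Some curvature or time dependence of the penalty is necessary. Indeed, for the mean-variance objective with constant risk aversion, $G(t,\tau)=-w^{-1}\int_t^\tau S_s[u_t-u_s]\,ds\le0$ in every dimension.
\end{remark}

\section{Concluding remarks}\label{sec:end}

For linear dynamics with non-degenerate analytic data and a scalar control, the third-order analysis of \citet{W} extends to a necessary and sufficient condition for the state-independent CNEC to be a CSES. The extension ends at order five for time-independent preferences, and at order $2\lfloor n/2\rfloor+2$ for linear combinations of $n$ moments with time-dependent weights. It cannot end earlier. With $d$ controls, the mean-variance problem with time-dependent risk aversion has decision order $d^2/2+O(d)$.

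We have not determined the exact decision orders for $d\ge2$. The two mean-variance bounds differ by $d$, the mean-variance-skewness-kurtosis bounds grow like $d^2$ and $d^4$, and our upper bound on $K(\mathcal I_d)$ is not explicit.

\end{document}
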